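# Multistage stochastic integer problems and lattice geometry: the limits of exact quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forcier, Gaubert and Leclère showed that a multistage stochastic linear problem with independent random costs reduces exactly to a finite scenario tree. For costs uniform on polytopes, they deduced polynomial solvability when the horizon and dimensions are fixed. We determine what remains of these results for integer decisions, with deterministic constraints and bounded feasible sets.

Exact quantizations still exist, but their size can be exponential in the encoding length. The two-stage problem is NP-hard with one first-stage variable and two recourse variables subject to three inequalities. This holds for every fixed cost distribution satisfying a local regularity condition, including all nondegenerate Gaussians.

For costs uniform on boxes and an accuracy given in binary, we classify the value problem for every fixed horizon $T$ and all fixed dimensions. Put $\ell=T-2$ if the last stage has at least two variables, and $\ell=T-3$ otherwise. The problem is polynomial if $\ell<0$, and complete for the counting class $\mathsf{NP}^{\mathsf C_\ell\mathsf P}$ if $\ell\ge0$.

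## 1. Introduction

### 1.1. Multistage stochastic integer programming (MSIP)

We study the problem

$$
\begin{aligned}
\min_{(\mathbf x_t)}\quad&\mathbb E\Big[\sum_{t=1}^T\mathbf c_t^\top\mathbf x_t\Big]\\
\text{s.t.}\quad&A_t\mathbf x_t+B_t\mathbf x_{t-1}\le b_t,\quad \mathbf x_t\in\mathbb Z^{n_t}&&\forall t\in[T],\\
&\sigma(\mathbf x_t)\subset\sigma(\mathbf c_1,\dots,\mathbf c_t)&&\forall t\in[T],
\end{aligned}
$$

with $\mathbf x_0=0$. Bold letters denote random variables. Throughout, the costs are independent and integrable, and $\mathbf c_1$ is deterministic. The constraints are deterministic and rational. Their fibers are bounded, meaning that $A_ty\le0$ implies $y=0$.

With $V_{T+1}\equiv0$ and $\min\emptyset=+\infty$, the expected cost-to-go functions are

$$
V_t(x):=\mathbb E\Big[\min\{\mathbf c_t^\top y+V_{t+1}(y)\mid y\in\mathbb Z^{n_t},\ A_ty+B_tx\le b_t\}\Big].
$$

The optimal value is $V_1(0)$. We call $(n_1,\dots,n_T)$ the *format* of the problem.

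### 1.2. Quantization of an MSIP

Following [9, 10], an *exact quantization* replaces the data by finitely supported, stagewise independent data having the same functions $V_t$. It may change the constraints as well as the costs.

For continuous decisions, Forcier, Gaubert and Leclère construct an exact quantization for every cost distribution, using normal fans and chamber complexes. For a fixed format and suitable distributions, this gives a polynomial algorithm. They list the extension to integer problems as a perspective [9].

There is good reason to hope for such an extension. Integer programming is polynomial in fixed dimension [16], so an MSIP of fixed format with a fixed number of scenarios is polynomial. Moreover, an integer hull has polynomially many vertices in fixed dimension [4], so each of its normal fans is small. We show that integrality and continuous costs, each tractable in fixed format, are hard in combination.

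### 1.3. Contribution

- **Size.** Every MSIP as above has an exact quantization. However, a triangle with coefficients of magnitude $\Delta$ and a standard Gaussian cost can require $\Omega(\Delta)$ scenarios, even if the constraints may be changed (Propositions 1 and 2).
- **Two stages.** Fix any *regular* cost distribution on $\mathbb R^2$ (Definition 7). Finding an optimal first-stage decision is NP-hard in format $(1,2)$, with fibers that are translates of one triangle (Theorem 8). Gaussian, uniform and exponential distributions with two-dimensional support, as in [9], are all regular.
- **Every fixed format.** For costs uniform on boxes, we determine the complexity of approximating the value to an accuracy given in binary (Theorem 12). Beyond the polynomial cases, each additional stage adds exactly one level of the counting hierarchy.

The hard instances have a bounded number of variables, inequalities and random scalars. Each is thus described by a bounded number of integers, written in binary.

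### 1.4. Earlier and new complexity results

For a fixed format and costs uniform on boxes, the situation is as follows.

| Format | Continuous decisions [9, 10] | Integer decisions (Theorem 12) |
|---|---|---|
| $T=2$, $n_2=1$ | polynomial | polynomial |
| $T=2$, $n_2\ge2$ | polynomial | $\mathsf{NP}$-complete |
| $T\ge3$, $n_T=1$ | polynomial | $\mathsf{NP}^{\mathsf C_{T-3}\mathsf P}$-complete |
| $T\ge3$, $n_T\ge2$ | polynomial | $\mathsf{NP}^{\mathsf C_{T-2}\mathsf P}$-complete |

The earlier hardness results for stochastic programs that we know let some dimension grow. The $\sharp\mathsf P$-hardness of two-stage linear problems [6, 13] uses many random variables. Buchheim [3] obtains it with one random variable but a large second stage, and proves tractability when both are bounded. Two-stage integer problems are NP-hard with blocks of bounded size [5, Appendix B], but with a growing list of constraint scenarios. The PSPACE-hardness result of Dyer and Stougie [6] uses decision-dependent distributions.

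The closest work in technique is that of Nguyen and Pak [17]. They prove that Presburger sentences of bounded length are complete for levels of the polynomial hierarchy. We borrow their idea of prescribing the residues of the convergents of a continued fraction. They read this information with a universal quantifier, which an MSIP does not have. We read it through the equality case of an inequality between Minkowski sums.

The link between Minkowski summands of lattice polygons and subset sums appears in Gao and Lauder [11], for polygons with an explicit list of edges. Eisenbrand and Hähnle [7] prove hardness of another translation problem, minimizing the number of lattice points, for polygons with many edges.

### 1.5. Outline

Section 2 treats quantization. Section 3 builds the lattice used in all the reductions. Section 4 treats two stages. Section 5 shows that two scalar stages can simulate any circuit, and Section 6 derives the classification.

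## 2. Exact quantizations exist but are large

Existence is a short consequence of the theory of test sets, in the spirit of [15, 20]. We use the following fact ([12], [19, §17.3]). For every rational matrix $A$ there is a finite set $\mathcal T$ of integer vectors such that, for all $b$ and $c$, every feasible nonoptimal point of $\min\{c^\top y\mid Ay\le b,\ y\text{ integer}\}$ can be improved by a feasible step in $\mathcal T$.

**Proposition 1 (Existence).** *Every MSIP admits an exact quantization that leaves the constraints unchanged.*

*Proof.* Suppose that the stages after $t$ have been quantized. Then $V_{t+1}(y)$ is the value of a finite integer program, with variables $w$ and some cost vector $\gamma$. The minimum defining $V_t(x)$ is therefore an integer program in $(y,w)$ with cost $(c,\gamma)$, whose matrix does not depend on $x$.

Partition the vectors $c$ according to the signs of $(c,\gamma)^\top g$, for $g$ in a test set of this matrix. For every $x$, the set of optimal solutions is constant on each cell $R$. Hence the optimal value, when finite, is affine in $c$ on $R$.

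If $R$ has positive probability, then $\check c_R:=\mathbb E[\mathbf c_t\mid\mathbf c_t\in R]$ satisfies the same sign conditions, so it lies in $R$. Replacing $\mathbf c_t$ by $\check c_R$ on $\{\mathbf c_t\in R\}$ thus preserves $V_t$. ∎

Now let $\Delta\ge3$ be an integer, and consider the fibers
$$
P_x:=\{y\in\mathbb R^2\mid 0\le y_2\le\Delta y_1,\ \ \Delta y_1+y_2\le\Delta+x\}.
$$
With continuous decisions and a cost having a density, three scenarios suffice, one for each vertex.

**Proposition 2 (Exponential size).** *Let $V(x)=\mathbb E[\min_{y\in P_x\cap\mathbb Z^2}\mathbf c^\top y]$.*

1. *If $\mathbf c$ has a density that is positive near $0$, every exact quantization with unchanged constraints has at least $(\Delta-2)/2$ scenarios.*
2. *If $\mathbf c$ is standard Gaussian, every exact quantization has $\Omega(\Delta)$ scenarios, even if the constraints are changed.*

*Proof.* For an integer $0\le x<\Delta$, the integer hull of $P_x$ is the convex hull of $(0,0)$, $(1,0)$ and $(1,x)$. The recourse cost is thus $Q(x,c)=\min(0,c_1,c_1+xc_2)$.

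(1) For $1\le x\le\Delta-2$,
$$
2Q(x,c)-Q(x-1,c)-Q(x+1,c)=\max(0,\,-c_2-|c_1+xc_2|).
$$
This quantity has positive expectation, so some scenario lies in the cone $\{|c_1+xc_2|<-c_2\}$. A point lies in at most two of these cones.

(2) Cauchy's perimeter formula gives $V(x)=-(1+x+\sqrt{1+x^2})/\sqrt{8\pi}$ for $1\le x<\Delta$. With $S$ scenarios, these values are integer combinations of the $2S$ coordinates of the vectors $p_i\check c_i$.

Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$ [2], and $1+x^2$ is squarefree for a set of integers $x$ of positive density [8]. Hence $2S+1=\Omega(\Delta)$. ∎

This does not rule out a polynomial algorithm that avoids quantization. The remaining sections address that possibility.

## 3. Lattice tools

### 3.1. A lattice with prescribed residues

Let $n\ge1$ and $N\ge10$. Given integers $N_0,\dots,N_n\ge N$, define
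$$
\begin{aligned}
&g_{n+1}=0,\quad d_n=1,&&g_i=g_{i+1}+N_id_i,&&d_{i-1}=d_i+2g_i,\\
&k_0=0,\quad m_0=1,&&k_{i+1}=k_i+N_im_i,&&m_i=m_{i-1}+2k_i,
\end{aligned}
$$
where $0\le i\le n$ in the middle column and $1\le i\le n$ in the last one.

**Lemma 3 (Prescribed residues).** *Given $N$ and a power of two $M$, one can choose $N_0,\dots,N_n\in[N,N+M)$ in polynomial time so that $g_0,\dots,g_n$ have any prescribed residues modulo $M$.*

*Proof.* Choose $N_n,\dots,N_0$ in this order. Each $d_i$ is odd, hence invertible modulo $M$. All the numbers have $O(n\log(N+M))$ bits. ∎

We set
$$
D:=g_0,\qquad G:=\sum_{i=1}^ng_i=\frac{d_0-1}2,\qquad
\mathcal G:=\Big\{\sum_{i=1}^n\sigma_ig_i\ \Big|\ \sigma\in\{0,1\}^n\Big\}.
$$
The recursions give
$$
g_i\ge Nd_i,\qquad d_{i-1}\ge20d_i,\qquad k_i\ge Nm_{i-1},\qquad m_i\ge20m_{i-1}.\tag{1}
$$
In particular $G+1\le d_0\le D/N$.

The vectors $e_i:=(k_i,-g_i)$ and $r_i:=(m_i,d_i)$ satisfy $e_{i+1}=e_i+N_ir_i$ and $r_i=r_{i-1}+2e_i$. Since $e_0=(0,-D)$ and $r_0=(1,d_0)$, every pair $(e_i,r_i)$ or $(e_{i+1},r_i)$ is a basis of the lattice
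$$
\Lambda:=\{(k,s)\in\mathbb Z^2\mid s\equiv d_0k\pmod D\}.
$$
Thus each $e_i$ is primitive in $\Lambda$, and
$$
k_id_i+m_ig_i=D.\tag{2}
$$

We will use the following observation twice.

> $(*)$ Let $e\in\Lambda$, and let $\varphi$ be an affine function with linear part $\det(e,\cdot)$. If $\varphi\ge0$ on a subset $S$ of a coset of $\Lambda$, then every point of $S$ where $\varphi<D$ minimizes $\varphi$ on $S$.

Indeed, any two values of $\varphi$ on the coset differ by a multiple of $D$.

### 3.2. Splitting a corner into two Minkowski summands

For $u\in\mathbb Z$ and $\gamma\ge0$, define
$$
S_u:=(\Lambda+(0,u))\cap\mathbb R_+^2,\qquad \mu_u(\gamma):=\min_{(k,s)\in S_u}(k+\gamma s).
$$
Both depend only on $u$ modulo $D$, and $S_u+S_{G-u}\subset S_G$. Consider the points
$$
v_i:=(0,G)+e_1+\dots+e_i=\Big(\frac{m_i-1}2,\frac{d_i-1}2\Big)\in S_G\qquad(0\le i\le n)
$$
and the ratios $\gamma_i:=k_i/g_i$, which increase from $\gamma_0=0$ to $\gamma_{n+1}=+\infty$.

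**Lemma 4 (Splitting detects subset sums).**

1. *The point $v_i$ attains $\mu_G(\gamma)$ for $\gamma_i\le\gamma\le\gamma_{i+1}$. It is the only such point if both inequalities are strict.*
2. *We have $\mu_u+\mu_{G-u}\ge\mu_G$, with equality everywhere if $u\in\mathcal G+D\mathbb Z$.*
3. *If $u\notin\mathcal G+D\mathbb Z$, the inequality is strict on the whole of some interval $(\gamma_i,\gamma_{i+1})$.*

*Proof.* (1) Let $\varphi_i(k,s):=\det(e_i,(k,s))=g_ik+k_is$. By (2),
$$
\varphi_i(v_{i-1})=\varphi_i(v_i)=(D-g_i-k_i)/2<D\qquad(1\le i\le n).
$$
Also $\varphi_0(v_0)=\varphi_{n+1}(v_n)=0$. By $(*)$, the point $v_i$ minimizes both $\varphi_i$ and $\varphi_{i+1}$ on $S_G$. The form $k+\gamma s$ is a nonnegative combination of these two independent forms, with positive coefficients when $\gamma_i<\gamma<\gamma_{i+1}$.

(2) The inequality follows from $S_u+S_{G-u}\subset S_G$. If $u\equiv\sum_j\sigma_jg_j\pmod D$, then
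$$
p_i:=\Big(\sum_{j\le i}\sigma_jk_j,\ \sum_{j>i}\sigma_jg_j\Big)\in S_u
\quad\text{and}\quad v_i-p_i\in S_{G-u}.
$$
By part (1), equality holds.

(3) Suppose that equality holds somewhere in each interval. By uniqueness, every $v_i$ belongs to $S_u+S_{G-u}$. So there are $p_i\in S_u$ with $0\le p_i\le v_i$ coordinatewise.

For $1\le i\le n$, the numbers $\varphi_i(p_{i-1})$ and $\varphi_i(p_i)$ lie in $[0,D)$ and are congruent modulo $D$, so they are equal. Hence $p_i-p_{i-1}=\sigma_ie_i$ for an integer $\sigma_i$. Comparing first coordinates and using (1),
$$
-k_i<-\frac{m_{i-1}-1}2\le\sigma_ik_i\le k_i+\frac{m_{i-1}-1}2<2k_i.
$$
Thus $\sigma_i\in\{0,1\}$. Finally, $p_0=(0,s_0)$ with $s_0\equiv u\pmod D$, and the second coordinate of $p_n$ is zero. Therefore $s_0=\sum_i\sigma_ig_i$, and $u\in\mathcal G+D\mathbb Z$. ∎

### 3.3. From a strict inequality to a gap

**Lemma 5.** *Let $R\ge1$. Let $\psi$ be a sum, with signs $\pm1$, of four functions $t\mapsto\max_{y\in Y}(ty_1+y_2)$, where each $Y\subset\mathbb Z^2$ is finite and nonempty, with $|y_1|\le R$ on $Y$. If $\psi$ is nonnegative and not identically zero on a nondegenerate interval with integer endpoints, its integral there is at least $1/(32R^3)$.*

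*Proof.* The affine pieces of $\psi$ have integer coefficients, and its breakpoints have denominators at most $2R$. Its maximum is therefore at least $1/(2R)$. Since $\psi$ is $4R$-Lipschitz, a triangle of height $1/(2R)$ and base $1/(8R^2)$ fits under its graph on one side of a maximizer. ∎

## 4. The two-stage problem is NP-hard on a triangle

### 4.1. A sliding triangle

Let $a:=D-d_0$ and $(K,E):=r_1+\dots+r_n\in\Lambda$. Then $J:=(aK+E)/D$ is a positive integer. For an integer $0\le x\le G$, set
$$
Y_x:=\{(j,k)\in\mathbb Z^2\mid k\ge0,\ \ ak+Dj\le JD+x,\ \ ak-Dj\le JD+G-x\}.
$$
These are the integer points of a fixed triangle translated by $(x/D,0)$.

By (1), we have $a\ge9D/10$ and $G,E\le D/20$. Adding the last two constraints shows that $k\le K$ on $Y_x$. We also have $|j|+k/2\le J$ on $Y_x$. For $k=0$ this follows from $G<D$, and for $k\ge1$ from $a-G\ge D/2$. Since $(\pm J,0)\in Y_x$, the support function $H_x(\nu):=\max_{y\in Y_x}\nu^\top y$ satisfies
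$$
H_x(\nu)=J|\nu_1|\qquad\text{whenever }\nu_2\le|\nu_1|/2.\tag{3}
$$

Put $h_x(t):=H_x(t,1)$, which lies in $[0,2J]$ for $|t|\le2$, and let $I(x):=\int_{-2}^2h_x(t)\,dt$.

**Proposition 6 (The best translates are the subset sums).** *Let $0\le x\le G$ be an integer. If $x\in\mathcal G$, then $I(x)=I(0)$. Otherwise $I(x)\le I(0)-1/(32J^3)$.*

*Proof.* The reflection $j\mapsto-j$ exchanges $Y_x$ and $Y_{G-x}$, so $I(x)=\int_0^2(h_x+h_{G-x})$.

Replace $j$ by the slack $s=JD+x-ak-Dj$. This maps $Y_x$ bijectively onto
$$
\widetilde Y_x:=\{(k,s)\in S_x\mid s\le2a(K-k)+2E+G\}.
$$
For $t>0$ and $\beta:=a-D/t$, we obtain
$$
h_x(t)+h_{G-x}(t)=2tJ+\frac{tG}D-\frac tD\min_{\widetilde Y_x+\widetilde Y_{G-x}}(s+\beta k).\tag{4}
$$
The Minkowski sum in (4) is contained in $\Omega:=\{(k,s)\in S_G\mid k\le2K\}$.

Let $r_i':=r_i-e_i=(r_i+r_{i-1})/2$. Let $\Pi$ be the path starting at $v_0$ with successive steps
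$$
e_1,\dots,e_n,\ r_n,r_n',\ \dots,\ r_1,r_1'.
$$
It ends at $(2K,G+2E)$, and its vertices lie in $\Omega$.

*Step 1: for every $\beta\in\mathbb R$, some vertex of $\Pi$ minimizes $s+\beta k$ on $\Omega$.*

For $\beta>0$ this follows from Lemma 4(1). For $\beta=0$, take $v_n$.

For $\beta<0$, associate with each step $(k',s')\in\{r_i,r_i'\}$ the function $s'(2K-k)+k's$. It is nonnegative on $\Omega$ and constant along that step. At the vertex between $r_i$ and $r_i'$, the inequalities (1) give
$$
2K-k\le\frac{m_i+m_{i-1}}2+2\sum_{j<i}m_j\le\frac23m_i,
\qquad
s\le\frac32d_i+2\sum_{j>i}d_j\le\frac{g_i}5.
$$
Both steps satisfy $k'\le m_i$ and $s'\le g_i+d_i\le\frac{11}{10}g_i$. The associated functions are therefore at most $\frac{14}{15}m_ig_i<D$ at this vertex. By $(*)$, both endpoints of each step minimize its function on $\Omega$.

Now list the function $s$, then these $2n$ functions in the order of the steps, then $2K-k$. Any two consecutive functions in the list are minimized at a common vertex of $\Pi$. The function $s+|\beta|(2K-k)$ is a nonnegative combination of two consecutive ones, which proves the claim.

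*Step 2: if $x=\sum_i\sigma_ig_i$, every vertex of $\Pi$ lies in $\widetilde Y_x+\widetilde Y_{G-x}$.*

Start two paths at $(0,x)$ and $(0,G-x)$, and distribute the steps of $\Pi$ between them. If $\sigma_i=1$, give $e_i$ and $r_i'$ to the first path and $r_i$ to the second. If $\sigma_i=0$, do the opposite.

Along the first path, $s$ decreases to zero and then increases. Since $e_i+r_i'=r_i$, this path ends at $(K,x+E)$. Its vertices thus satisfy $0\le k\le K$ and $0\le s\le G+E$, so they lie in $\widetilde Y_x$. Likewise, the vertices of the second path lie in $\widetilde Y_{G-x}$. Each vertex of $\Pi$ is a sum of one vertex from each path.

*Step 3: conclusion.*

Since $0\in\mathcal G$, Steps 1 and 2 and (4) show that $\psi:=h_0+h_G-h_x-h_{G-x}$ is nonnegative on $[0,2]$, and that it vanishes there if $x\in\mathcal G$.

If $x\notin\mathcal G$, then $x\notin\mathcal G+D\mathbb Z$, because $G<D$. As $t$ ranges over $(D/a,2)$, the number $1/\beta$ ranges over $(1/(a-D/2),\infty)$. This interval meets every $(\gamma_i,\gamma_{i+1})$, since $1/(a-D/2)\le5/(2D)<\gamma_1$. Lemma 4(3) then gives $\psi(t)>0$ for some $t$, and Lemma 5 applies with $R=J$. ∎

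### 4.2. Extension to every regular distribution

Proposition 6 relies on the symmetry of the weight $dt$. A unimodular change of variables makes any sufficiently regular weight almost constant on the directions that matter.

**Definition 7.** An integrable cost $\mathbf c=(\mathbf c^{1},\mathbf c^{2})$ is *regular* if, for one choice of sign, the measure
$$
S\longmapsto\mathbb E\big[\,|\mathbf c^{2}|\ \mathbb 1_{\{\pm\mathbf c^{2}>0,\ \mathbf c^{1}/\mathbf c^{2}\in S\}}\big]
$$
has a positive Lipschitz density $\varrho$ on some open interval.

If $\mathbf c$ has a density $f$, then $\varrho(\vartheta)=\int_0^\infty u^2f(\pm u(\vartheta,1))\,du$. This formula shows that nondegenerate Gaussians with any mean are regular. So are uniform distributions on polygons and discs, and exponential distributions on two-dimensional cones.

**Theorem 8 (Three variables suffice for hardness).** *Fix a regular distribution of $\mathbf c$. Given $A\in\mathbb Z^{3\times2}$, $B,b\in\mathbb Z^3$ and $\bar z\in\mathbb N$, it is NP-hard to find a minimizer of*
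$$
\min_{z\in\{0,\dots,\bar z\}}\ \mathbb E\Big[\min\{\mathbf c^\top y\mid y\in\mathbb Z^2,\ Ay+Bz\le b\}\Big],
$$
*even when the fibers are translates of one triangle and all contain integer points. If $\mathbf c$ is uniform on a rational polygon, deciding whether the optimal value is at most a given rational number is NP-complete.*

*Proof.* Take a Subset Sum instance, with positive weights $w_1,\dots,w_n$ and target $0\le\tau\le\sum_iw_i$. Choose a power of two $M>\sum_iw_i$. Apply Lemma 3 with $N=10$ and $g_i\equiv w_i\pmod M$ for $1\le i\le n$. Then $g_i\ge w_i$, so $G\ge\tau$.

Let $x=\tau+Mz$, where $0\le z\le\bar z:=\lfloor(G-\tau)/M\rfloor$. Some such $x$ belongs to $\mathcal G$ if and only if the Subset Sum instance is positive.

Replacing $(\mathbf c,y)$ by $(-\mathbf c,-y)$ if necessary, we may assume that $\boldsymbol\nu:=-\mathbf c$ satisfies Definition 7 with the plus sign. Fix a reduced fraction $p/q$ in the interval of that definition, with $q\ge1$, and integers $p',q'$ with $pq'-p'q=1$. For a large integer $\lambda$, consider the unimodular matrix
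$$
U:=\begin{pmatrix}p&p'+\lambda p\\ q&q'+\lambda q\end{pmatrix}.
$$
Use the recourse set $\{y\in\mathbb Z^2\mid U^\top y\in Y_x\}$. Its expected cost is $V(x)=-\mathbb E[H_x(U^{-1}\boldsymbol\nu)]$.

We have $U(t,1)^\top=\kappa(t)\,(\vartheta(t),1)^\top$, where
$$
\kappa(t)=q'+(\lambda+t)q,\qquad \vartheta(t)=\frac pq-\frac1{q\kappa(t)},\qquad \vartheta'(t)=\kappa(t)^{-2}.
$$
The function $H_0-H_x$ is positively homogeneous. By (3), it vanishes outside the cone spanned by $(\pm2,1)$. For large $\lambda$, a change of variables therefore gives
$$
\begin{aligned}
V(x)-V(0)&=\int_{-2}^2\big(h_0(t)-h_x(t)\big)\frac{\varrho(\vartheta(t))}{\kappa(t)^3}\,dt\\
&=\frac{\varrho(p/q)}{(q\lambda)^3}\Big(I(0)-I(x)+O(J/\lambda)\Big).
\end{aligned}
$$
The implied constant depends only on the fixed distribution and on $p,q,p',q'$.

Take $\lambda=\lambda_0J^4$, with a constant $\lambda_0$ large enough to make the error term at most $1/(128J^3)$ in absolute value. Put $\delta:=\varrho(p/q)/(128(q\lambda J)^3)$. By Proposition 6,
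$$
V(x)\le V(0)+\delta\quad(x\in\mathcal G),\qquad V(x)\ge V(0)+3\delta\quad(x\notin\mathcal G).
$$
Thus an optimal $z$ gives a point of $\mathcal G$ exactly when the Subset Sum instance is positive. Membership in $\mathcal G$ is decided greedily, since $g_i>\sum_{j>i}g_j$. This proves the first assertion.

In fixed dimension, the vertices of the integer hull of a rational polytope can be listed in polynomial time [4, 14]. For a cost uniform on a rational polytope, $V(x)$ is then computed exactly in polynomial time, by triangulating the regions where the recourse cost is affine in $c$. This gives membership in NP. For hardness, use the threshold $V(0)+2\delta$, with $\varrho(p/q)$ replaced by a fixed rational number within ten percent of it. ∎

## 5. Two scalar stages simulate any circuit

### 5.1. A sliding window

Put $\alpha:=m_n$ and $\theta:=\alpha/D$. By (1) and (2), $\theta\le1/N$. The basis $r_n=(\alpha,1)$, $e_{n+1}=(D,0)$ shows that
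$$
\Lambda=\{(k,s)\in\mathbb Z^2\mid k\equiv\alpha s\pmod D\}.
$$
Let $Z\ge1$ be an integer and $R:=G+ZD$. For an integer $0\le X\le R$, define
$$
Q(X,c):=\min_{y\in\mathbb Z,\ X-R\le y\le X}\big(cy+\lceil\theta|y|\rceil\big),\qquad
W(X):=\int_{-1}^1Q(X,c)\,dc,
$$
and $\omega(X):=\lceil\theta(R-X)\rceil-\theta(R-X)\ge0$.

**Proposition 9.** *If $X\in\mathcal G+D\mathbb Z$, then $W(X)=W(0)$ and $\omega(X)\le1/(2N)$. Otherwise $W(X)\ge W(0)+1/(32R^3)$. The number $W(0)$ is rational and computable in polynomial time.*

*Proof.* For $|c|\le\theta$ we have $Q(X,c)=0$. For $c>\theta$,
$$
Q(X,-c)=\min\{j-cy\mid y,j\in\mathbb Z,\ y\le X,\ Dj\ge\alpha y\}.
$$
Indeed, in both problems a negative $y$ gives a positive value, whereas $y=0$ gives zero.

The pair $(k,s)=(Dj-\alpha y,\ X-y)$ ranges over $S_X$. With $\gamma:=D(c-\theta)$, we get $Q(X,-c)=(\mu_X(\gamma)-\gamma X)/D$. Since $Q(X,c)=Q(R-X,-c)$,
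$$
Q(X,c)+Q(X,-c)=\frac{\mu_X(\gamma)+\mu_{G-X}(\gamma)-\gamma R}D.
$$
As $c$ ranges over $(\theta,1]$, the number $\gamma$ ranges over $(0,D-\alpha]$. This interval meets every $(\gamma_i,\gamma_{i+1})$, since (2) gives $\gamma_n=D/g_n-\alpha$.

The claims on $W(X)$ now follow from Lemmas 4 and 5, the latter applied on $[0,1]$. The value $W(0)$ is obtained by integrating the explicit function $\mu_G$ of Lemma 4(1).

Finally, if $X\in\mathcal G+D\mathbb Z$, then $R-X\equiv\sum_i\sigma_ig_i\pmod D$ for some $\sigma\in\{0,1\}^n$. Since $k_i\equiv-\alpha g_i\pmod D$ and $\sum_{i=1}^nk_i<\alpha/2$, we get $\omega(X)=\sum_i\sigma_ik_i/D\le\theta/2$. ∎

### 5.2. Simulation of an arbitrary terminal cost

We recall the standard encoding of circuits by subset sums.

**Lemma 10.** *Given a Boolean circuit deciding $\mathcal A\subset\{0,\dots,2^b-1\}$, one can compute in polynomial time $w_1,\dots,w_n,\tau\in\mathbb N$ such that, for $0\le u<2^b$, we have $u\in\mathcal A$ if and only if $\tau+u$ is a subset sum of the $w_i$.*

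*Proof.* Use NAND gates. A gate with inputs $\sigma',\sigma''$ and output $\sigma$ is expressed by $\sigma'+\sigma''+2\sigma+\sigma^*=3$, where $\sigma^*$ is a new binary variable. Also require the output of the circuit to be $1$.

Write these equations as $\sum_iE_{ji}\sigma_i=\beta_j$, with $\sigma_1,\dots,\sigma_b$ the input bits. Set
$$
w_i:=2^{i-1}\mathbb 1_{i\le b}+2^b\sum_j6^jE_{ji},\qquad \tau:=2^b\sum_j6^j\beta_j.
$$
Each left-hand side is at most $5$, so no carry occurs. ∎

**Theorem 11 (Simulation).** *Let a Boolean circuit compute $f:\{0,\dots,Z-1\}\to\mathbb N$, and let $0<\varepsilon\le1$ be rational. In polynomial time one can construct rational affine functions $\zeta$ and $l$, and two final scalar stages with incoming state $\eta\in\mathbb Z$ and cost-to-go $V$, such that*
$$
\Big|\min_{\substack{\eta\in\mathbb Z\\ z'\le\zeta(\eta)\le z''+1/2}}\big(c\,\zeta(\eta)-l(\eta)+V(\eta)\big)-\min_{z\in\{z',\dots,z''\}}\big(cz+f(z)\big)\Big|\le\varepsilon
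$$
*for all integers $0\le z'\le z''<Z$ and all $|c|\le1$. The first of these stages has two inequalities and a cost uniform on a rational interval. The second has three inequalities and a deterministic cost.*

*Proof.* *The lattice.* Choose $p$ so that the odd number $F:=2^p-1$ exceeds every value of $f$. Apply Lemma 10 to $\mathcal A=\{2^pz+f(z)\mid0\le z<Z\}$, with $2^b\ge2^pZ$. Choose a power of two $M>\sum_iw_i+\tau+2^pZ$, and set $N:=\lceil10(F+1)/\varepsilon\rceil$. By Lemma 3, we can arrange that
$$
Fg_i\equiv w_i\quad(1\le i\le n),\qquad FD\equiv-2^p\pmod M.
$$

*The state.* Define $\zeta(\eta):=(M\eta+\tau+F-1)/(FD)$. When $0\le\zeta(\eta)<Z$, put
$$
X:=\lfloor D\zeta(\eta)\rfloor=\Big\lceil\frac{M\eta+\tau}F\Big\rceil,\qquad
z:=\lfloor\zeta(\eta)\rfloor,\qquad h:=FX-M\eta-\tau.
$$
Then $0\le X\le R$ and $0\le h<F$. Call $\eta$ *good* if $X\in\mathcal G+D\mathbb Z$, that is, if $X=zD+\sum_i\sigma_ig_i$ for some $\sigma\in\{0,1\}^n$.

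For a good $\eta$, multiplying this equation by $F$ gives $\sum_i\sigma_iw_i\equiv\tau+2^pz+h\pmod M$. Both sides lie in $[0,M)$, so they are equal. Hence
$$
h=f(z),\qquad 0\le\zeta(\eta)-z\le(G+1)/D\le1/N.\tag{5}
$$

Conversely, every $z\in\{0,\dots,Z-1\}$ arises from a good $\eta$. Choose $\sigma$ with $\sum_i\sigma_iw_i=\tau+2^pz+f(z)$, and set $X=zD+\sum_i\sigma_ig_i$. Then $\eta=(FX-\tau-f(z))/M$ is an integer with the required property.

*The two stages.* The first stage chooses an integer $y$ with
$$
(M\eta+\tau)/F-R\le y\le(M\eta+\tau+F-1)/F,
$$
that is, $X-R\le y\le X$. The second chooses an integer $j$ with $\pm\theta y\le j\le R$. Set
$$
\delta:=\frac1{128R^3},\qquad\beta:=1+\frac\delta2-\theta\in[\tfrac12,2],\qquad\lambda:=\frac{(2+\delta)F}{\delta\beta}.
$$
The costs are $\lambda\mathbf c'y$ and $\lambda j$, where $\mathbf c'$ is uniform on $[-1,1+\delta]$.

For $c'\ge1$, the left endpoint of the window is optimal, so $Q(X,c')=(c'-\theta)(X-R)+\omega(X)$. Therefore
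$$
V(\eta)=\frac F{\delta\beta}W(X)+F(X-R)+\frac F\beta\,\omega(X).
$$
With $l(\eta):=FW(0)/(\delta\beta)+M\eta+\tau-FR$, this becomes
$$
V(\eta)-l(\eta)=h+\frac F{\delta\beta}\big(W(X)-W(0)\big)+\frac F\beta\,\omega(X).
$$

*Comparison of the minima.* If $\eta$ is good, Proposition 9 and (5) show that its objective value is within $(F+1)/N\le\varepsilon$ of $cz+f(z)$. If $\eta$ is not good, then $V(\eta)-l(\eta)\ge2F$, so its objective value is at least $cz-1+2F\ge cz+f(z)$.

The constraint $z'\le\zeta(\eta)\le z''+1/2$ forces $z'\le z\le z''$. By (5), it admits a good $\eta$ for each such $z$. The estimate follows. ∎

## 6. Complexity of the multistage problem

The counting hierarchy [22] is given by $\mathsf C_0\mathsf P=\mathsf P$ and $\mathsf C_{\ell+1}\mathsf P=\mathsf{PP}^{\mathsf C_\ell\mathsf P}$.

An instance of the *value problem* consists of an MSIP whose costs are uniform on rational, possibly degenerate, boxes, together with rational numbers $v$ and $\varepsilon>0$. All numbers are written in binary. The task is to distinguish $V_1(0)\le v$ from $V_1(0)\ge v+\varepsilon$. As usual, this promise problem belongs to a class if some language of the class separates the two cases. Hardness refers to polynomial many-one reductions.

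**Theorem 12 (Classification of fixed formats).** *Fix a format $(n_1,\dots,n_T)$ with all $n_t\ge1$. Let $\ell=T-2$ if $n_T\ge2$, and $\ell=T-3$ if $n_T=1$.*

1. *If $\ell<0$, the value problem is polynomial.*
2. *If $\ell\ge0$, it is $\mathsf{NP}^{\mathsf C_\ell\mathsf P}$-complete. Hardness holds with at most $2n_t+1$ inequalities and at most one random cost coordinate at each stage $t$.*

### 6.1. Upper bound

Suppose first that $T\ge2$ and $n_T=1$. If $Y$ is the feasible set of the last stage at state $x$, then
$$
V_T(x)=\min_{y',y''\in Y}\big(\mathbb E[\mathbf c_T^+]\,y'-\mathbb E[\mathbf c_T^-]\,y''\big).
$$
The last stage can thus be absorbed into the previous one, at the price of two variables with deterministic costs. A one-stage problem of fixed dimension is polynomial [16], which proves part (1). It remains to prove membership in $\mathsf{NP}^{\mathsf C_{T-2}\mathsf P}$ for every format with $T\ge2$.

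As in the proof of Theorem 8, $V_T$ is exactly computable in polynomial time. By Cramer's rule, all reachable states are bounded in the maximum norm by a number $\bar x$ of polynomial encoding length. Whether $V_t(x)=+\infty$ is an integer feasibility question in fixed dimension, so we can exclude such states from every minimization.

Round $V_T$ to a multiple of $\delta$. For $2\le t<T$, replace $\mathbf c_t$ by a cost uniform on a grid and within $\delta$ of $\mathbf c_t$ in each coordinate. This changes the value by at most $\delta(1+\bar x\sum_tn_t)$, which is at most $\varepsilon/3$ for a suitable $\delta$ of polynomial encoding length. The resulting functions $\widetilde V_t$ have a common denominator of polynomial encoding length.

Suppose that $\widetilde V_{t+1}$ is computable in polynomial time with an oracle $\mathcal O\in\mathsf C_k\mathsf P$. For each grid point, binary search computes the minimum at stage $t$ with an $\mathsf{NP}^{\mathcal O}$ oracle. After a shift making the minima nonnegative, their sum over the grid is a counting function. Binary search computes it with a $\mathsf{PP}^{\mathsf{NP}^{\mathcal O}}$ oracle.

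Toda's theorem [21], which relativizes, gives $\mathsf{PP}^{\mathsf{NP}^{\mathcal O}}\subset\mathsf P^{\mathsf{PP}^{\mathcal O}}$. Thus $\widetilde V_t\in\mathsf{FP}^{\mathsf C_{k+1}\mathsf P}$. By induction, $\widetilde V_2\in\mathsf{FP}^{\mathsf C_{T-2}\mathsf P}$. It now suffices to guess a feasible $x_1$ and compare its approximate cost with $v+\varepsilon/2$. ∎

### 6.2. Counting with minima and expectations

We use games against nature [18]. A function $g$ on binary strings has *depth* $\ell$ if
$$
g(w)=\min_{a_0}\ \mathbb E_{u_1}\min_{a_1}\cdots\mathbb E_{u_\ell}\min_{a_\ell}\ \rho(w,a_0,u_1,a_1,\dots,u_\ell,a_\ell).\tag{6}
$$
Here $\rho$ is integer-valued and computable in polynomial time, the variables range over strings of a common polynomial length, and the expectations are uniform.

The next lemma uses a quadratic scoring rule, an idea taken from the rational proofs of Azar and Micali [1].

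**Lemma 13.** *Every integer-valued function in $\mathsf{FP}^{\mathsf C_\ell\mathsf P}$ has depth $\ell$.*

*Proof.* The case $\ell=0$ is immediate. Assume the result for $\ell$, and let $\mathcal O\in\mathsf C_{\ell+1}\mathsf P$. There is a $\{0,1\}$-valued function $\chi\in\mathsf{FP}^{\mathsf C_\ell\mathsf P}$ such that $w\in\mathcal O$ if and only if $S(w):=\sum_u\chi(w,u)>L/2$. Here $u$ ranges over the $L$ strings of some polynomial length.

For a bit $\beta$, let $\mathrm{err}(w,\beta)$ be $0$ if $\beta=\mathbb 1_{\mathcal O}(w)$, and $1$ otherwise. For independent uniform $u,u'$,
$$
\mathrm{err}(w,\beta)=\min_{a\in\{0,\dots,2L-1\}}\mathbb E_{u,u'}\Big[\,|\beta-\mathbb 1_{a>L/2}|+\big(L\chi(w,u)-a\big)\big(L\chi(w,u')-a\big)\Big].
$$
Indeed, the product has expectation $(S(w)-a)^2$, which is zero for $a=S(w)$ and at least $1$ otherwise. The bracket has depth $\ell$ by induction, so $\mathrm{err}$ has depth $\ell+1$.

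Now let $g\in\mathsf{FP}^{\mathcal O}$. Clock a machine for $g$ so that it runs in polynomial time whatever the oracle answers. For an answer sequence $\beta$, let $q_i(w,\beta)$ be its queries and $\mathrm{out}(w,\beta)$ its output. There is a bound $|\mathrm{out}|\le\bar g$ of polynomial encoding length, and
$$
g(w)=\min_\beta\Big(\mathrm{out}(w,\beta)+2\bar g\sum_i\mathrm{err}\big(q_i(w,\beta),\beta_i\big)\Big).
$$
The games for the terms of this sum can be played in parallel on disjoint variables, and their values add. The outer minimum merges with the first minimum of these games. Hence $g$ has depth $\ell+1$. ∎

Absorbing a nondeterministic guess into $a_0$, we conclude that for every $\mathcal L\in\mathsf{NP}^{\mathsf C_\ell\mathsf P}$ the function $\mathbb 1_{w\notin\mathcal L}$ has depth $\ell$.

### 6.3. Lower bound

Fix such a language and an input $w$. Identify the strings in (6) with $\{0,\dots,L-1\}$. Add a known constant to $\rho$ so that $0\le\rho\le\bar\rho$, where $\bar\rho\ge1$ is an integer. We construct an MSIP whose value is within $3/8$ of the value of the game, up to a known constant.

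*A problem with a terminal cost.* Set $\lambda:=8(\ell+1)\bar\rho^2$ and $H:=8(\ell+1)\lambda L^2$. Consider scalar integer decisions with
$$
0\le x_1\le L-1,\qquad HLx_t\le x_{t+1}\le HLx_t+HL-1\quad(1\le t\le\ell).
$$
Write $x_1=a_0$ and $x_{t+1}=HLx_t+Hu_t+a_t$, where $0\le u_t<L$ and $0\le a_t<H$. Thus $x_{\ell+1}$ records all the moves.

The decision $x_1$ is free of cost. The unit cost of $x_{t+1}$ is $-\lambda\boldsymbol\xi_t/H$, where the $\boldsymbol\xi_t$ are independent and uniform on $[-L,L]$. The terminal cost is
$$
f(x_{\ell+1}):=\rho(w,a_0,u_1,\dots,a_\ell)+\lambda\sum_{t=1}^\ell\Big(u_t(u_t-L+1)+L^2+L\,\mathbb 1_{a_t\ge L}\Big),
$$
where $\rho$ reads any $a_t\ge L$ as $0$. The function $f$ takes values in $\mathbb N$, and a circuit for it can be built in polynomial time.

*The costs play the part of nature.* Since $\boldsymbol\xi_t$ is centered, the cost of the summand $HLx_t$ of $x_{t+1}$ has zero expectation. The random cost of $a_t$ is at most $\lambda L$ in absolute value, so a choice $a_t\ge L$ is never better than $a_t=0$.

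After removing the terms of the sum in $f$ that are already determined, the dynamic programming recursion is $\Phi_\ell=\rho$ and
$$
\Phi_{t-1}=\mathbb E\min_{0\le u,a<L}\Big[\lambda u(u-L+1-\boldsymbol\xi_t)+\lambda L^2-\frac\lambda H\boldsymbol\xi_ta+\Phi_t(\dots,u,a)\Big].
$$
We compare it with the recursion of the game, namely $\Psi_\ell=\rho$ and $\Psi_{t-1}=\mathbb E_u\min_a\Psi_t(\dots,u,a)$.

Write $L-1+\boldsymbol\xi_t=2\mathbf u+\boldsymbol\xi'$, where $\mathbf u$ is uniform on $\{0,\dots,L-1\}$ and $\boldsymbol\xi'$ is independent and uniform on $[-1,1]$. For an integer $u\ne\mathbf u$, the quadratic $u(u-2\mathbf u-\boldsymbol\xi')$ exceeds its value at $\mathbf u$ by
$$
(u-\mathbf u)^2-\boldsymbol\xi'(u-\mathbf u)\ge1-|\boldsymbol\xi'|.
$$

Consider the sum of $\lambda$ times this quadratic and $\min_a\Psi_t(\dots,u,a)$, which lies in $[0,\bar\rho]$. The choice $u=\mathbf u$ minimizes the sum except on an event of probability at most $\bar\rho/\lambda$. On that event, it loses at most $\bar\rho$. The omitted term $\lambda\boldsymbol\xi_ta/H$ is at most $\lambda L^2/H$ in absolute value.

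The quadratic has expectation $-\mathbb E[\mathbf u^2]$ at $u=\mathbf u$. Backward induction therefore gives
$$
\Big|\Phi_0-\Psi_0-\ell\lambda\big(L^2-\mathbb E[\mathbf u^2]\big)\Big|\le\ell\Big(\frac{\bar\rho^2}\lambda+\frac{\lambda L^2}H\Big)\le\frac14,
$$
where $\mathbb E[\mathbf u^2]=(L-1)(2L-1)/6$.

*Removing the terminal cost.* Apply Theorem 11 to $f$, with $Z=L(HL)^\ell$ and $\varepsilon=1/8$. Replace $x_{\ell+1}$ by $\eta$, subject to
$$
HLx_\ell\le\zeta(\eta)\le HLx_\ell+HL-\tfrac12.
$$
For $\ell=0$, use $0\le\zeta(\eta)\le L-\frac12$ instead.

Let $\mathbf c$ be the former unit cost of $x_{\ell+1}$, so that $|\mathbf c|\le1$. Charge $\mathbf c\,\zeta(\eta)-l(\eta)$. Up to a term of known expectation, this is a linear cost in $\eta$ whose coefficient is uniform on a rational interval. It is deterministic when $\ell=0$. Then append the two stages of Theorem 11.

We obtain an MSIP with $\ell+3$ scalar stages and a computable rational number $v_0$ such that
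$$
\big|V_1(0)-v_0-\mathbb 1_{w\notin\mathcal L}\big|\le\tfrac38.
$$
Taking $v=v_0+3/8$ and accuracy $1/4$ gives the reduction.

The cost of the last stage is deterministic, so the last two stages can also be merged. This gives $\ell+2$ stages, the last with two variables and five inequalities. Larger dimensions are obtained by adding variables fixed at zero, with two inequalities each. This proves Theorem 12. ∎

## 7. Conclusion and perspectives

With integer decisions, exact quantization remains possible, but its polynomial size in fixed dimension is lost. Unless $\mathsf P=\mathsf{NP}$, polynomial solvability is lost already for a triangle, under any regular distribution. For costs uniform on boxes, the complexity of a fixed format depends only on the horizon and on whether the last decision is scalar.

The reductions use large integers and exponentially small relative gaps. They concern the exact and high-accuracy regimes, which are those of [9, 10]. They leave open the complexity of fixed formats at moderate relative accuracy, and when all coefficients are written in unary.

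## References

[1] P. D. Azar and S. Micali. Rational proofs. *Proc. STOC*, 2012.

[2] A. S. Besicovitch. On the linear independence of fractional powers of integers. *J. London Math. Soc.*, 15, 1940.

[3] C. Buchheim. On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028, 2026.

[4] W. Cook, M. Hartmann, R. Kannan and C. McDiarmid. On integer points in polyhedra. *Combinatorica*, 12, 1992.

[5] J. Cslovjecsek, M. Koutecký, A. Lassota, M. Pilipczuk and A. Polak. Parameterized algorithms for block-structured integer programs with large entries. arXiv:2311.01890, 2023.

[6] M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Math. Program.*, 106, 2006.

[7] F. Eisenbrand and N. Hähnle. Minimizing the number of lattice points in a translated polygon. *Proc. SODA*, 2013.

[8] T. Estermann. Einige Sätze über quadratfreie Zahlen. *Math. Ann.*, 105, 1931.

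[9] M. Forcier, S. Gaubert and V. Leclère. Multistage stochastic linear problem and polyhedral geometry. Talk, July 2, 2021.

[10] M. Forcier, S. Gaubert and V. Leclère. Exact quantization of multistage stochastic linear problems. *SIAM J. Optim.*, 34, 2024.

[11] S. Gao and A. G. B. Lauder. Decomposition of polytopes and polynomials. *Discrete Comput. Geom.*, 26, 2001.

[12] J. E. Graver. On the foundations of linear and integer linear programming I. *Math. Program.*, 9, 1975.

[13] G. A. Hanasusanto, D. Kuhn and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Math. Program.*, 159, 2016.

[14] M. Hartmann. *Cutting planes and the complexity of the integer hull*. PhD thesis, Cornell University, 1989.

[15] R. Hemmecke and R. Schultz. Decomposition of test sets in stochastic integer programming. *Math. Program.*, 94, 2003.

[16] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 8, 1983.

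[17] D. Nguyen and I. Pak. Short Presburger arithmetic is hard. *Proc. FOCS*, 2017. arXiv:1708.08179.

[18] C. H. Papadimitriou. Games against nature. *J. Comput. System Sci.*, 31, 1985.

[19] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[20] B. Sturmfels and R. R. Thomas. Variation of cost functions in integer programming. *Math. Program.*, 77, 1997.

[21] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.*, 20, 1991.

[22] K. W. Wagner. The complexity of combinatorial problems with succinct input representation. *Acta Inform.*, 23, 1986.
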